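# A Short Proof of Integrality for Extended Formulations of Unit Commitment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling one thermal generator under ramping and minimum-up/-down time limits is a basic subproblem in power system operations. Guan, Pan, and Zhou formulated it as a linear program over online and offline intervals and showed that every extreme point is binary in the interval variables. In this paper, we give a short, self-contained proof of this theorem. Starting from an extreme point, we read off one schedule by following positive variables forward in time. A single rescaling then shows that the point equals this schedule. The proof uses no dynamic programming, duality, total unimodularity, flow decomposition theorem, or convex hull theorem for disjunctions. It applies unchanged to general convex costs in perspective form. The same two steps also establish the integrality of the state-transition formulations for the deterministic and stochastic problems.

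## 1 Introduction

Unit commitment (UC) determines when the generators of a power system run and how much they produce. The problem for one generator (single-UC) arises in self-scheduling, in Lagrangian decomposition, and in convex hull pricing. In each of these settings it is useful to have a linear program that solves single-UC exactly.

In [9], the convex hull of the minimum-up/-down time constraints is described with start-up variables. Ramping is harder to treat, since it couples the generation amounts of different periods. In [5], this coupling is confined to the intervals during which the generator stays online, which yields a polynomial time dynamic program. Guan, Pan, and Zhou [6] refine that program and derive a linear program with one copy of the dispatch variables per interval. Their main polyhedral result [6, Theorem 1] states that its extreme points are binary in the interval variables. Consequently, it is an extended formulation of single-UC [6, Theorem 2].

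Three approaches have been used to prove this theorem or its counterparts for closely related formulations. The first is duality. In [6], the Bellman equations are written as a linear program, the duals of the dispatch problems are inserted, the result is dualized again, and a constructed solution is certified by strong duality. The same approach is taken in [12, 13].

The second approach combines an integral polytope of interval variables with a general theorem on attaching continuous variables. In [7], that theorem extends the result of Balas [3] on unions of polyhedra. In [2], a composition lemma joins the shortest path polytope to the convex hulls for the individual intervals, which also covers nonlinear costs.

The third approach, used recently in [11] for pumped-storage units, decomposes a fractional flow into paths and reassembles the continuous variables from them.

In this paper, we show that it is enough to find one path and compare it directly with the extreme point. The ingredients are classical. Following positive variables is the opening step of flow decomposition [4], dividing continuous variables by their indicator comes from disjunctive programming [3], and our perturbation is a blockwise form of the textbook proof that a basic solution is determined by its support. Our contribution is to combine them so that no intermediate theorem is needed. The paper is organized as follows.

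1. In Section 2.1, we prove the integrality theorem of [6] from the definition of an extreme point. This subsection contains the entire proof.
2. In Section 2.2, we deduce that the linear program is an extended formulation and solves single-UC.
3. In Section 3, we apply the same argument to the state-transition formulations of [6], treating the deterministic and stochastic cases together.

## 2 Deterministic Single-UC with Piecewise Linear Convex Cost Function

We follow the notation of [6]. There are $T$ periods. The minimum-up and minimum-down times are positive integers $L,\ell\le T$. The generation bounds are $0\le\underline C\le\overline C$, the ramp rate is $V>0$, and the start-up/shut-down ramp rate is $\overline V\ge0$. Before period 1, the generator has been offline for $s_0\ge\ell$ periods. We write $[a,b]_{\mathbb Z}$ for the set of integers from $a$ to $b$, and empty sums are zero.

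With generation amount $x_t$, status $y_t$, and start-up decision $u_t$, the problem is

$$
\begin{aligned}
\min\ \ &\sum_{t=1}^T\big(SU_t+SD_t+f_t(x_t,y_t)\big) &&&&\text{(1a)}\\
\text{s.t.}\ \ &\sum_{i=t-L+1}^{t}u_i\le y_t, &&t\in[L,T]_{\mathbb Z}, &&\text{(1b)}\\
&\sum_{i=t-\ell+1}^{t}u_i\le 1-y_{t-\ell}, &&t\in[\ell,T]_{\mathbb Z}, &&\text{(1c)}\\
&y_t-y_{t-1}\le u_t, &&t\in[1,T]_{\mathbb Z}, &&\text{(1d)}\\
&\underline Cy_t\le x_t\le\overline Cy_t, &&t\in[1,T]_{\mathbb Z}, &&\text{(1e)}\\
&x_t-x_{t-1}\le Vy_{t-1}+\overline V(1-y_{t-1}), &&t\in[1,T]_{\mathbb Z}, &&\text{(1f)}\\
&x_{t-1}-x_t\le Vy_t+\overline V(1-y_t), &&t\in[1,T]_{\mathbb Z}, &&\text{(1g)}
\end{aligned}
$$

where $y,u$ are binary and $x_0=y_0=0$. Here $SU_t=SU(d)$ if the generator starts up at $t$ after $d$ offline periods, and $SD_t=SD(d)$ if an online interval of length $d$ ends at $t<T$. Otherwise these terms are zero. The net generation cost satisfies $f_t(0,0)=0$ and
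$$f_t(x,1)=\max_{j\in[1,K]_{\mathbb Z}}(a_j^tx+b_j).$$
We call a feasible $(x,y,u)$ a *schedule* and denote the set of schedules by $\mathcal D$.

### 2.1 An Integral Polyhedron

The admissible online intervals are indexed by
$$\mathcal{TK}=\{(t,k):1\le t\le T,\ \min\{t+L-1,T\}\le k\le T\}.$$
The variable $\alpha_t$ indicates a first start-up at $t$, and $\beta_{tk}$ indicates the online interval $[t,k]_{\mathbb Z}$. The variable $\gamma_{tk}$ indicates that an online interval ends at $t$ and the next begins at $k$, and $\theta_t$ indicates a final interval of length at least $L$ ending at $t$. The variables $q_{tk}^s$ and $w_{tk}^s$ are the generation amount and cost in period $s$ of interval $[t,k]_{\mathbb Z}$. The linear program of [6] minimizes

$$
\begin{aligned}
G={}&\sum_{t=1}^TSU(s_0+t-1)\alpha_t+\sum_{(t,k)\in\mathcal{TK},\,k<T}SD(k-t+1)\beta_{tk}\\
&+\sum_{t=L}^{T-\ell-1}\sum_{k=t+\ell+1}^TSU(k-t-1)\gamma_{tk}+\sum_{(t,k)\in\mathcal{TK}}\sum_{s=t}^kw_{tk}^s &&\text{(2a)}
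\end{aligned}
$$

subject to

$$
\begin{aligned}
\sum_{t=1}^T\alpha_t&\le1, &&&&\text{(2b)}\\
\sum_{k=\min\{t+L-1,T\}}^T\beta_{tk}&=\alpha_t+\sum_{k=L}^{t-\ell-1}\gamma_{kt}, &&t\in[1,T]_{\mathbb Z}, &&\text{(2c)}\\
\sum_{k=t+\ell+1}^T\gamma_{tk}&\le\sum_{k=1}^{t-L+1}\beta_{kt}, &&t\in[L,T-\ell-1]_{\mathbb Z}, &&\text{(2d)}\\
\theta_t&=\sum_{k=1}^{t-L+1}\beta_{kt}, &&t\in[T-\ell,T]_{\mathbb Z}, &&\text{(2e)}\\
\alpha,\beta,\gamma&\ge0, &&&&\text{(2f)}
\end{aligned}
$$

and, for each $(t,k)\in\mathcal{TK}$,

$$
\begin{aligned}
&\underline C\beta_{tk}\le q_{tk}^s\le\overline C\beta_{tk}, &&s\in[t,k]_{\mathbb Z}, &&\text{(2g)}\\
&q_{tk}^t\le\overline V\beta_{tk},\qquad q_{tk}^k\le\overline V\beta_{tk}\ \text{ if }k<T, &&&&\text{(2h)}\\
&-V\beta_{tk}\le q_{tk}^s-q_{tk}^{s-1}\le V\beta_{tk}, &&s\in[t+1,k]_{\mathbb Z}, &&\text{(2i)}\\
&w_{tk}^s\ge a_j^sq_{tk}^s+b_j\beta_{tk}, &&s\in[t,k]_{\mathbb Z},\ j\in[1,K]_{\mathbb Z}. &&\text{(2j)}
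\end{aligned}
$$

Let $\mathcal P$ be the polyhedron (2b)–(2j).

**Theorem 1** ([6, Theorem 1]). *At every extreme point of $\mathcal P$, the variables $\alpha,\beta,\gamma$, and $\theta$ are binary.*

*Proof.* Add nonnegative slacks to the left sides of (2b) and (2d), which preserves extreme points. Call the entries of $\alpha,\beta,\gamma,\theta$ and the slacks *indicators*. List the equations with (2b) first and the others by increasing $t$, placing (2c) first for equal $t$. Each indicator then occurs on the left of exactly one equation and on the right of at most one, which comes later. Group each $(\beta_{tk},q_{tk},w_{tk})$ into a *block*, and let every other indicator be a block by itself. Every remaining inequality involves one block and has no constant term, so it is preserved when that block is multiplied by a positive number.

Let $z$ be an extreme point. Select a positive indicator on the left of (2b). If the last selected indicator occurs on the right of an equation, both sides of that equation are positive, so select a positive indicator on its left and repeat. This process stops because it always moves to a later equation. Form $\hat z$ from $z$ by dividing the block of each selected indicator by the value of that indicator and setting all other blocks to zero. The indicators of $\hat z$ are binary. At $\hat z$, each visited equation reads $1=1$ and every other equation reads $0=0$.

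The two points
$$z\pm\epsilon(\hat z-z)$$
therefore satisfy the equations. Each block of $\hat z$ is some multiple $c$ of the corresponding block of $z$, so in these two points that block is multiplied by $1\pm\epsilon(c-1)$. For small $\epsilon>0$ all these factors are positive, and both points are feasible. Their midpoint $z$ is extreme, so $z=\hat z$. ∎

**Remark 1.** A proof by path decomposition must express the indicators as a convex combination of paths, lift each path, and check that the lifted paths average to the original point. It must also treat separately the intervals with $\beta_{tk}=0$, where $w_{tk}$ can be positive. The proof above needs neither a decomposition nor an average, and the identity $z=\hat z$ itself shows that unused blocks vanish. Of constraints (2g)–(2j), it uses only their invariance under scaling.

### 2.2 An Extended Formulation

We now return to the original variables. The following proposition records the usual meaning of constraints (1b)–(1g). Its routine verification is in the Appendix.

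**Proposition 1.** *Let $y,u$ be binary, and let $[t_1,k_1]_{\mathbb Z},\dots,[t_r,k_r]_{\mathbb Z}$, with $r\ge0$, be the maximal intervals on which $y=1$, in increasing order. Then $(x,y,u)\in\mathcal D$ if and only if the following conditions hold.*

- *(S1) Each $(t_i,k_i)$ belongs to $\mathcal{TK}$, and $t_{i+1}\ge k_i+\ell+1$ for $i<r$.*
- *(S2) $u_t=1$ exactly when $t\in\{t_1,\dots,t_r\}$.*
- *(S3) $x$ vanishes outside these intervals, and on each of them (2g)–(2i) hold with $\beta_{t_ik_i}=1$ and $q_{t_ik_i}^s=x_s$.*

Define the linear map $\pi(z)=(x,y,u)$ by

$$
x_s=\sum_{\substack{(t,k)\in\mathcal{TK}\\ t\le s\le k}}q_{tk}^s,\qquad
y_s=\sum_{\substack{(t,k)\in\mathcal{TK}\\ t\le s\le k}}\beta_{tk},\qquad
u_s=\alpha_s+\sum_{k=L}^{s-\ell-1}\gamma_{ks}. \tag{3}
$$

**Theorem 2** (cf. [6, Theorem 2]). *We have $\pi(\mathcal P)=\operatorname{conv}(\mathcal D)$. Program (2) has an optimal extreme point and the same optimal value as (1). For every optimal solution $z^*$ of (2), the point $(x^*,y^*,u^*)=\pi(z^*)$ is a convex combination of optimal schedules. It is itself an optimal schedule whenever $y^*$ is binary, and in particular whenever $z^*$ is extreme.*

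*Proof.* Let $z$ be an extreme point. By the proof of Theorem 1, its nonzero entries in $\alpha,\beta,\gamma$ equal one and form a possibly empty chain
$$\alpha_{t_1},\ \beta_{t_1k_1},\ \gamma_{k_1t_2},\ \beta_{t_2k_2},\ \dots,\ \beta_{t_rk_r}, \tag{4}$$
and the blocks of all other intervals vanish. The index ranges give (S1), equations (3) give (S2), and (2g)–(2i) give (S3). Thus $\pi(z)$ is a schedule. By (2j), its cost is at most $G(z)$.

Conversely, by (S1), every schedule defines a chain (4). Set its entries to one, put $q_{t_ik_i}^s=x_s$ and $w_{t_ik_i}^s=f_s(x_s,1)$, define $\theta$ by (2e), and set everything else to zero. This gives a point of $\mathcal P$ that maps to the schedule and has the same cost.

Read in the order used above, (2b)–(2e) bound all indicators. Hence $q$ is bounded and $w$ is bounded below. So $\mathcal P$ contains no line, and its recession directions can only increase $w$. A nonempty polyhedron containing no line is the sum of the convex hull of its extreme points and its recession cone [10, Chapter 8]. For each $z\in\mathcal P$, there are therefore extreme points $z^i$ and weights $\lambda_i>0$ summing to one such that
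$$\pi(z)=\sum_i\lambda_i\pi(z^i),\qquad G(z)\ge\sum_i\lambda_iG(z^i)\ge\sum_i\lambda_i\operatorname{cost}(\pi(z^i)).$$
Together with the preceding paragraph, this proves that $\pi(\mathcal P)=\operatorname{conv}(\mathcal D)$ and that the optimal values agree. Both are attained, since for each of the finitely many choices of $(y,u)$, problem (1) minimizes a continuous function over a compact set.

If $z=z^*$ is optimal, the inequalities force every $z^i$ and every $\pi(z^i)$ to be optimal. If also $y^*$ is binary, all the schedules $\pi(z^i)$ share the same $y$, and hence the same $u$. With these fixed, the constraints on $x$ are linear and the cost is convex, so $\pi(z^*)$ is an optimal schedule. ∎

**Remark 2.** In [6], the last conclusion is worded for an arbitrary optimal solution. A qualification is necessary when there are ties: if two optimal schedules have different $y$, the midpoint of their lifts is optimal for (2) and has fractional $y$.

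**Remark 3.** For a general convex cost, replace (2j) by
$$w_{tk}^s\ge\beta_{tk}f_s(q_{tk}^s/\beta_{tk},1),$$
with right side zero when $\beta_{tk}=0$. This constraint is also invariant under scaling, so Theorem 1 and its proof hold word for word. The exactness of the perspective formulation is due to [2]. A counterexample for nonlinear costs without the perspective is given in [1].

## 3 Stochastic Single-UC with Piecewise Linear Cost Function

We next consider the state-transition formulations of [6]. Take a scenario tree with $N$ nodes, $T$ levels, and root $1$. Node $m$ has probability $p_m$ and parent $m^-$. The deterministic problem is the case in which the tree is a path.

A *policy* assigns $(x_m,y_m,u_m)$ to the nodes so that each root-to-leaf path carries a schedule. With constant start-up and shut-down costs $\overline U$ and $\underline U$, the problem is to find a policy minimizing
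$$\sum_mp_m\Big(\overline Uu_m+\underline U(y_{m^-}-y_m+u_m)+f_m(x_m,y_m)\Big), \tag{5}$$
where $y_{1^-}=0$. Each $f_m$ is piecewise linear as in Section 2, with breakpoints in a common finite set $\mathcal A$.

### 3.1 An Optimality Condition

Define the finite set
$$\mathcal Q=\big\{c+nV:\ c\in\{\underline C,\overline V,\overline C\}\cup\mathcal A,\ n\in\mathbb Z\big\}\cap[\underline C,\overline C].$$
The next proof uses the shifting idea of [6]. Shifting all exceptional nodes together removes the case analysis.

**Proposition 2.** *Some optimal policy has $x_m\in\mathcal Q$ at every online node.*

*Proof.* Fix the $(y,u)$ of an optimal policy. In the compact set of corresponding optimal $x$, choose one maximizing $\sum_mx_m$. Let $M$ be the set of online nodes with $x_m\notin\mathcal Q$.

For $m\in M$, the value $x_m$ is not $\underline C$, $\overline V$, $\overline C$, or a breakpoint. Moreover, every online neighbor $n$ with $|x_n-x_m|=V$ also belongs to $M$. Hence, for small $|\delta|$, adding $\delta$ to all $x_m$ with $m\in M$ preserves feasibility and changes the cost linearly in $\delta$. By optimality, the slope is zero. If $M$ were nonempty, taking $\delta>0$ would contradict the choice of $x$. ∎

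### 3.2 An Extended Formulation

A state $(x,y,d)$ records the generation amount, the status, and the time spent in that status, capped at the relevant minimum time. The states are $(0,0,d)$ with $d\in[1,\ell]_{\mathbb Z}$ and $(x,1,d)$ with $x\in\mathcal Q$ and $d\in[1,L]_{\mathbb Z}$. The initial state is $i_0=(0,0,\ell)$. The arcs of the state transition graph are

$$
\begin{aligned}
(0,0,d)&\to(0,0,\min\{d+1,\ell\}),\\
(0,0,\ell)&\to(x,1,1) &&\text{if }x\le\overline V,\\
(x,1,d)&\to(x',1,\min\{d+1,L\}) &&\text{if }|x-x'|\le V,\\
(x,1,L)&\to(0,0,1) &&\text{if }x\le\overline V.
\end{aligned}
$$

A *labeling* assigns a state $i(m)$ to each node so that every $(i(m^-),i(m))$ is an arc, where $i(1^-)=i_0$. By Proposition 1, labelings correspond exactly to policies whose online generation amounts lie in $\mathcal Q$. Here $u_m=1$ precisely when the arc at $m$ is of the second type.

Let $E_{mij}$ be the term of (5) at node $m$ when arc $(i,j)$ is used. With one variable $\omega_{mij}$ for each node and arc, consider

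$$
\begin{aligned}
\min_{\omega\ge0}\ \ &\sum_{m,i,j}E_{mij}\omega_{mij} &&&&\text{(6a)}\\
\text{s.t.}\ \ &\sum_j\omega_{1ij}=\mathbf 1_{\{i=i_0\}} &&\text{for all }i, &&\text{(6b)}\\
&\sum_j\omega_{mij}=\sum_k\omega_{m^-ki} &&\text{for all }i\text{ and }m\ne1. &&\text{(6c)}
\end{aligned}
$$

The following lemma contains [6, Lemmas 1 and 2]. It is also an instance of the polyhedral theory of dynamic programming in [8]. We prove it by the two steps used for Theorem 1.

**Lemma 1.** *For any finite state transition graph, every extreme point of the feasible region of (6) is the binary incidence vector of a labeling.*

*Proof.* Let $\omega$ be extreme. Moving down the tree, choose $i(m)$ with $\omega_{m,i(m^-),i(m)}>0$. This is possible at the root by (6b). At any other node it is possible by (6c), whose right side contains the positive entry chosen at the parent.

Let $\hat\omega$ equal one at the chosen entries and zero elsewhere. At $\hat\omega$, the equation for $(m,i)$ reads $1=1$ if $i=i(m^-)$ and $0=0$ otherwise. Since $\hat\omega$ vanishes wherever $\omega$ does, both points $\omega\pm\epsilon(\hat\omega-\omega)$ are feasible for small $\epsilon>0$. Hence $\omega=\hat\omega$. ∎

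**Theorem 3.** *The optimal value of (6) equals the minimum of (5), and every optimal extreme point of (6) encodes an optimal policy.*

*Proof.* The feasible region is a polytope, since $\sum_{i,j}\omega_{mij}=1$ for every $m$. It contains the incidence vector of each labeling, at which (6a) equals the cost of the corresponding policy. By Lemma 1, program (6) therefore minimizes (5) over labelings. By Proposition 2, some labeling is optimal among all policies. ∎

Program (6) has $O((L|\mathcal Q|^2+\ell)N)$ variables. Given the costs $E_{mij}$, the backward recursion of [6],
$$F_m(i)=\min_{j:\,(i,j)\text{ is an arc}}\Big\{E_{mij}+\sum_{n:\,n^-=m}F_n(j)\Big\},$$
finds an optimal labeling within the same bound on the number of operations. For fixed generator data, this is $O(N)$, and $O(T)$ in the deterministic case.

**Remark 4.** Two features of this section differ from the printed statements in [6], and both are needed. In the following examples, $T=2$, $\ell=1$, and switching is free.

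(a) The set $\mathcal Q$ includes downward steps from $\overline V$ and from the breakpoints. Take $L=2$, $(\underline C,\overline V,\overline C,V)=(1,4,7,2)$, and cost $-2x_1+x_2$. The unique optimum is $x=(4,2)$, whereas the level set in [6] does not contain $2$.

(b) Theorem 3 uses objective (6a), as do the dual programs in [6]. Theorems 3 and 4 of [6] instead apply the cost pieces to the averaged variables $(x_m,y_m)$, which can lower the optimal value. Take $L=1$, $(\underline C,\overline V,\overline C,V)=(1,1,3,2)$, $f_1(x,1)=|x-2|$, and $f_2(x,1)=|x-2|-x$. The best schedule costs $-1$. Averaging the schedules $x=(1,3)$ and $x=(0,1)$ gives $x=(\tfrac12,2)$ and $y=(\tfrac12,1)$, where the cost pieces give
$$|x_1-2y_1|+|x_2-2y_2|-x_2=-\tfrac32.$$

## 4 Conclusion

In this paper, the integrality theorem of Guan, Pan, and Zhou was proved from the definition of an extreme point. Two visible properties of the formulation suffice: its equations move forward in time, and its remaining constraints can be scaled one interval at a time. The first produces a schedule inside the support of any feasible point, and the second shows that an extreme point equals that schedule. The argument is thus unaffected by time-varying generation bounds, unequal ramp rates, or perspective costs, and it extends to the state-transition formulation on a scenario tree.

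## Appendix: Proof of Proposition 1

Suppose that (1b)–(1d) hold. Summing (1d) gives
$$y_b\le y_a+\sum_{i=a+1}^bu_i\qquad(0\le a\le b\le T).$$
Combining this with the first row of (1b) and the last row of (1c), respectively, gives
$$\sum_{i=1}^tu_i\le y_t\quad(t<L),\qquad\sum_{i=k+1}^Tu_i\le1-y_k\quad(k>T-\ell).$$
By these inequalities and (1b)–(1c), $u_t=1$ forces $y_s=1$ for $t\le s\le\min\{t+L-1,T\}$ and $y_s=0$ for $\max\{t-\ell,0\}\le s<t$. Since (1d) forces $u_t=1$ at every start-up, (S1) and (S2) follow.

Conversely, assume (S1) and (S2). Then (1d) holds. Start-ups are at least $L+\ell$ periods apart, so each sum in (1b) or (1c) is at most one. If the sum equals one, (S1) gives $y_t=1$ in (1b) and $y_{t-\ell}=0$ in (1c). Both constraints therefore hold.

Finally, (1e) says that $x_t=0$ when offline and $\underline C\le x_t\le\overline C$ when online. Given (1e), constraints (1f)–(1g) impose nothing when $(y_{t-1},y_t)=(0,0)$. They reduce to $x_t\le\overline V$ for $(0,1)$, to $x_{t-1}\le\overline V$ for $(1,0)$, and to $|x_t-x_{t-1}|\le V$ for $(1,1)$. These are exactly the conditions in (S3). ∎
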